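# How Fast May the Penalty Parameters of an SQP Algorithm Grow?

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential quadratic programming algorithm based on the two parameter $\ell_\infty$ exact penalty function is studied when its parameters $\mu_k$ and $\nu_k$ are non-decreasing and $\omega_k=\mu_k+\sqrt{\nu_k}$ tends to infinity. The problem functions are smooth, the iterates and matrices are bounded, and the extended Mangasarian–Fromovitz condition holds at the cluster points. Three guarantees are characterised exactly. Convergence to a non-KKT point is excluded if and only if $\sum1/\omega_k=\infty$. A KKT cluster point is guaranteed if and only if $\liminf\omega_k/k=0$. All cluster points are guaranteed to be KKT points if and only if $\omega_{k+\lceil\omega_k\rceil}/\omega_k\to1$.

## 1 Introduction

This paper concerns the Non-Linear Programme (NLP)

$$\min_{x\in\mathbb R^n}f(x)\quad\text{subject to}\quad c(x)\le0,\tag{1}$$

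where $c$ has $m$ components. Its Karush–Kuhn–Tucker (KKT) points are the feasible points at which $-\nabla f$ is a non-negative combination of the active constraint normals.

**Assumption 1.1** *The functions $f$ and $c$ are of class $C^\infty$.*

The report [1] analyses a Sequential Quadratic Programming (SQP) algorithm whose penalty function has a linear term and a quadratic term, each with its own parameter (see also [2]). Its convergence theorem assumes that the parameters change only finitely often. The question asked here is what that hypothesis can be replaced by. How fast, and how irregularly, may the two parameters tend to infinity?

Earlier analyses of exact penalty SQP methods deal with particular update rules. They link unbounded parameters to degeneracy or infeasibility [3], or show that a constraint qualification eventually stops the updates [4, 5]. Chamberlain's cycling example for Powell's rule [6] relies on penalty weights which can decrease. In the present paper the parameters never decrease, the problem is regular, and no update rule is assumed.

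The closest positive result is that of Facchinei, Kungurtsev, Lampariello and Scutari [7]. They obtain stationary cluster points from SQP-type directions with no line search, using step lengths which tend to zero and have an infinite sum. Away from KKT points, the step lengths of the algorithm below are at least a multiple of $1/\omega_k$. This suggests that $\sum1/\omega_k=\infty$ should suffice, but it does not. Raising the parameters increases the penalty term at an infeasible iterate, and the arc search can later trade that increase for a rise in $f$. Even $\mu_k=k$, with a constant Hessian approximation, can produce a bounded sequence with no KKT cluster point.

## 2 The Penalty Function and the Algorithm

A *schedule* is a pair of non-decreasing sequences $\mu_k>0$ and $\nu_k\ge0$ for which

$$\omega_k=\mu_k+\sqrt{\nu_k}\to\infty .$$

Let $\theta(x)=\max\{0,c_1(x),\dots,c_m(x)\}$. The penalty function at iteration $k$ is

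$$\Phi_k(x)=f(x)+\pi_k(\theta(x)),\qquad\pi_k(s)=\mu_ks+\tfrac12\nu_ks^2 .$$

For $s\ge0$ and $0\le a\le1$,

$$a^2\pi_k(s)\le\pi_k(as)\le a\pi_k(s),\tag{2}$$

$$\pi_k(s)\le\omega_ks+\tfrac12(\omega_ks)^2,\qquad\omega_ks\le\pi_k(s)+\sqrt{2\pi_k(s)}.\tag{3}$$

Write $g_k=\nabla f(x_k)$, $\theta_k=\theta(x_k)$, $E_k=\pi_k(\theta_k)$ and $\phi_k=\Phi_k(x_k)$. Fix $\rho\in(0,1)$, $\kappa\in[0,1)$ and $M>0$.

**Algorithm B.** Given $x_1$, perform the following steps for $k=1,2,\dots$

1. SOLVE THE QP. Choose a symmetric positive definite matrix $H_k$, and let $(p_k,\zeta_k)$ solve
$$\begin{gathered}\min_{p,\zeta}\ g_k^Tp+\tfrac12p^TH_kp+\pi_k(\zeta)\\ \text{subject to}\quad c_i(x_k)+\nabla c_i(x_k)^Tp\le\zeta\ \ \forall i,\quad\zeta\ge0,\quad\|p\|_\infty\le M.\end{gathered}\tag{4}$$
The predicted descent $D_k\ge0$ is $E_k$ minus the optimal value of (4).

2. CHOOSE A CORRECTION. Take any $t_k$ with $\|t_k\|\le\kappa\|p_k\|$.

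3. SEARCH ALONG THE ARC. Let $\alpha_k$ be the first of $\alpha=1,\frac12,\frac14,\dots$ for which
$$\Phi_k(x_k+\alpha p_k+\alpha^2t_k)\le\phi_k-\rho\alpha D_k,\tag{5}$$
and set $x_{k+1}=x_k+\alpha_kp_k+\alpha_k^2t_k$.

This is Algorithm A of [1] with a general correction, and with a schedule in place of the parameter updates and their capping safeguard. Algorithm A requires only $\|t_k\|<\|p_k\|$. The margin $\kappa<1$ is used solely in part (i) of the theorem below.

**Definition 2.1** *A run of Algorithm B is regular if:*

1. *The sequence $\{x_k\}$ is bounded.*
2. *The sequence $\{H_k\}$ is bounded.*
3. *At each cluster point $\bar x$ there is a vector $d$ such that $\nabla c_i(\bar x)^Td<0$ whenever $c_i(\bar x)=\theta(\bar x)$.*

Items 1 and 2 are the other two hypotheses of Theorem 3.1 in [1]. Item 3 is the extended Mangasarian–Fromovitz condition.

**Theorem 2.2** *Fix a schedule, and consider all regular runs with this schedule on all problems satisfying Assumption 1.1.*

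*(i) Every convergent run has a KKT point as its limit if and only if*
$$\sum_k1/\omega_k=\infty.\tag{6}$$

*(ii) Every run has a KKT point among its cluster points if and only if*
$$\liminf_{k\to\infty}\omega_k/k=0.\tag{7}$$

*(iii) Every cluster point of every run is a KKT point if and only if*
$$\omega_{k+\lceil\omega_k\rceil}/\omega_k\to1.\tag{8}$$

*Whenever one of these conditions fails, there is a counterexample with two variables, one convex quadratic constraint, $t_k=0$, and uniformly positive definite matrices.*

Condition (8) is the discrete form of slow variation in the sense of Beurling [8, §2.11]. Define

$$k_1=1,\qquad k_{j+1}=k_j+\lceil\omega_{k_j}\rceil.\tag{9}$$

Under (8), $\omega_{k_{j+1}}-\omega_{k_j}=o(k_{j+1}-k_j)$, and so $\omega_k=o(k)$. Thus (8) implies (7). In turn (7) implies (6), because $\sum_{i\le k}1/\omega_i\ge k/\omega_k$. Table 1 shows that the three conditions are distinct.

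| $\mu_k$ | $\nu_k$ | (6) | (7) | (8) |
|---|---|---|---|---|
| $k^a$, $0\le a<1$ | $k^b$, $0<b<2$ | yes | yes | yes |
| $\sqrt k$ rounded up to a power of 2 | $0$ | yes | yes | no |
| $k$ | $0$ | yes | no | no |
| $1$ | $k^2$ | yes | no | no |
| $1$ | $k^b$, $b>2$ | no | no | no |

Table 1: Some schedules and the conditions they satisfy.

## 3 Convergence

This section proves that the three conditions are sufficient. Fix a regular run, and add a constant to $f$ so that $f(x_k)\ge1$ for all $k$. The letter $C$ denotes positive constants which are independent of $k$ and may change from line to line.

The step length is estimated first. Put $r_k=\|p_k\|^2+\|t_k\|$, and drop the index $k$. All trial points lie in a bounded set. Hence, for $0<\alpha\le1$ and $q=\alpha p+\alpha^2t$,

$$f(x+q)\le f(x)+\alpha g^Tp+C\alpha^2r,\qquad\theta(x+q)\le(1-\alpha)\theta+\alpha\zeta+C\alpha^2r.$$

Expand $\pi$ about $(1-\alpha)\theta+\alpha\zeta$. The convexity of $\pi$, together with $g^Tp+\pi(\zeta)-E\le-D$ and $\mu\ge\mu_1>0$, gives

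$$\Phi(x+q)-\phi\le-\alpha D+C\alpha^2r(\mu+\nu\theta+\nu\zeta)+C\nu\alpha^4r^2 .$$

If $D=0$ then $p=0$, and $\alpha=1$ is accepted. Otherwise the search is finite by this inequality. Either $\alpha_k=1$ or $2\alpha_k$ violates (5), so

$$\frac1{\alpha_k}\le C\left[1+\frac{r_k(\mu_k+\nu_k\theta_k+\nu_k\zeta_k)}{D_k}+\Big(\frac{\nu_kr_k^2}{D_k}\Big)^{1/3}\right].\tag{10}$$

**Lemma 3.1** *(a) $E_k\le C(D_k+\theta_k)$ for all large $k$.*

*(b) Let $\bar x$ be a feasible cluster point which is not a KKT point. Then there is an $\eta>0$ such that $g_k^Tp_k\le-\eta$ and $D_k\ge\eta$ whenever $x_k$ is sufficiently near $\bar x$.*

**Proof.** (a) At a cluster point, a small multiple $d$ of the vector in item 3 satisfies $\|d\|_\infty\le M$ and $c_i+\nabla c_i^Td<\theta$ for every $i$. The set of cluster points is compact. Hence there are $\sigma>0$ and, for large $k$, vectors $d_k$ with $\|d_k\|_\infty\le M$ and

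$$c_i(x_k)+\nabla c_i(x_k)^Td_k\le\theta_k-\sigma\quad\forall i.$$

Let $\Theta=\max\{\sigma,\sup_k\theta_k\}$. The pair $p=(\theta_k/\Theta)d_k$, $\zeta=(1-\sigma/\Theta)\theta_k$ is feasible for (4). By (2) it shows that $D_k\ge(\sigma/\Theta)E_k-C\theta_k$.

(b) By item 3, $\bar x$ is not a Fritz John point. Gordan's theorem therefore gives a $d$ which has a negative inner product with $\nabla f(\bar x)$ and with every active normal. After shortening $d$, the following hold at $\bar x$:

$$\|d\|_\infty\le M,\qquad c_i+\nabla c_i^Td<0\ \ \forall i,\qquad\nabla f^Td+\tfrac12\|d\|^2\sup_k\|H_k\|<0 .$$

So for $x_k$ near $\bar x$ the pair $(d,0)$ is feasible for (4), and the optimal value is at most some fixed $-\eta<0$. Both claims follow. ∎

The sequence $\{\phi_k\}$ need not be monotone. A substitute is the number $V_k>0$ defined by

$$\pi_k(V_k)=\phi_k .$$

When $\nu_k=0$ this is $f(x_k)/\mu_k+\theta_k$, whose monotonicity is used in [4, 5]. The square root in $\omega_k$ has a precedent in the descent estimate of [9] for a fixed quadratic penalty.

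**Lemma 3.2** *(a) $\{V_k\}$ is non-increasing, and $V_k\ge\max\{\theta_k,1/(2\omega_k)\}$.*

*(b) For each $\eta>0$ there is a $\gamma>0$ such that, for all large $k$ with $D_k\ge\eta$,*
$$\alpha_k\ge\gamma/\omega_k\qquad\text{and}\qquad1/V_{k+1}\ge1/V_k+\gamma.$$

*(c) $\theta_k\to0$, and so all cluster points are feasible.*

**Proof.** (a) The lower bounds follow from $\phi_k\ge1+E_k$ and (3). Put $\delta_k=\rho\alpha_kD_k/\phi_k$, which is less than 1 by (5), and let $W=V_k\sqrt{1-\delta_k}$. By (2) and (5),

$$\pi_k(W)-\pi_k(\theta_{k+1})\ge f(x_{k+1})>0 .$$

Thus $W>\theta_{k+1}$. The function $\pi_{k+1}-\pi_k$ is non-decreasing, so the same inequality holds with $\pi_{k+1}$ in place of $\pi_k$. Hence $V_{k+1}\le W$, and

$$1/V_{k+1}\ge1/V_k+\delta_k/(2V_k).\tag{11}$$

(b) Here $C$ may depend on $\eta$. Lemma 3.1(a) gives $\phi_k\le CD_k$. Also $\pi_k(\zeta_k)\le E_k-g_k^Tp_k\le C\phi_k$, so that $\zeta_k\le CV_k$ by (2). The definition of $V_k$ gives

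$$\mu_k+\nu_kV_k\le2\phi_k/V_k,\qquad\nu_k\le2\phi_k/V_k^2 .$$

As $r_k$ and $V_k$ are bounded, (10) yields $1/\alpha_k\le C(1+V_k^{-1}+V_k^{-2/3})\le C/V_k$. Therefore both $\alpha_k$ and $\delta_k$ are at least $V_k/C$. Part (a) and (11) complete the argument.

(c) If $V_k\not\to0$ then $\phi_k\to\infty$, and so $D_k\to\infty$ by Lemma 3.1(a). Part (b) then forces $V_k\to0$, which is a contradiction. ∎

**Proof of sufficiency in Theorem 2.2.**

*Part (i).* Suppose that $x_k$ converges to a non-KKT point. By Lemma 3.1(b), $g_k^Tp_k\le-\eta$ and $D_k\ge\eta$ for large $k$. In particular $\|p_k\|$ is bounded away from zero. Since $\|x_{k+1}-x_k\|\ge(1-\kappa)\alpha_k\|p_k\|$, it follows that $\alpha_k\to0$. Hence, for large $k$,

$$f(x_{k+1})\le f(x_k)-\tfrac12\eta\alpha_k\le f(x_k)-\tfrac12\eta\gamma/\omega_k .$$

This is incompatible with (6).

*Part (ii).* Suppose that no cluster point is a KKT point. By Lemma 3.1(b) and compactness, $D_k\ge\eta>0$ for all large $k$. Lemma 3.2 then gives $2\omega_k\ge1/V_k\ge\gamma k-C$, contrary to (7).

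*Part (iii).* In outline, the iterations are grouped into blocks. The growth of the parameters adds very little to $\phi_k$ during one block, whereas a block spent away from KKT points reduces $\phi_k$ by a fixed amount.

Block $j$ consists of the indices $k_j\le k<k_{j+1}$, with $k_j$ as in (9). Let $A_j$ and $B_j$ be the sums over block $j$ of

$$a_k=\phi_k-\Phi_k(x_{k+1})\ge\rho\alpha_kD_k\qquad\text{and}\qquad b_k=(\pi_{k+1}-\pi_k)(\theta_{k+1})\ge0$$

respectively. Then $\phi_{k+1}=\phi_k-a_k+b_k$. By (8), the sum of $1/\omega_k$ over a late block is at least $\frac12$. So Lemma 3.2(b) shows that, for each $\eta>0$ and all large $j$,

$$D_k\ge\eta\ \text{ throughout block }j\quad\Longrightarrow\quad A_j\ge\tfrac12\rho\eta\gamma.\tag{12}$$

First it is shown that $B_j\to0$. If $D_k<1$ for some $k$ in a late block $j$, then $\phi_k\le C$ by Lemma 3.1(a), and $\omega_kV_k\le C$ by (3). Otherwise $1/V_k$ rises by a fixed amount at each of the $\lceil\omega_{k_j}\rceil$ iterations of the block. In both cases $V_{k_{j+1}}\le C/\omega_{k_j}$. Monotonicity and (8) now give $\theta_k\le V_k\le C/\omega_k$ for all $k$. Consequently

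$$b_k\le(\omega_{k+1}-\omega_k)(\theta_{k+1}+\omega_{k+1}\theta_{k+1}^2)\le C\,\frac{\omega_{k+1}-\omega_k}{\omega_{k+1}},$$

and so $B_j\le C(\omega_{k_{j+1}}/\omega_{k_j}-1)\to0$. By (3), $\{\phi_k\}$ is also bounded.

Next it is shown that $\{\phi_k\}$ converges, using Sard's theorem in a way familiar from stochastic approximation [10]. At a KKT point, $\nabla f$ lies in the span of a linearly independent set of active normals, indexed by $I$ say. The point is then critical for $f$ on the smooth manifold where the $c_i$, $i\in I$, vanish and have independent gradients. There are finitely many sets $I$, and the critical values of a $C^\infty$ function on a manifold have measure zero. Hence the values of $f$ at KKT points have measure zero.

Suppose that $\liminf\phi_k<\ell<\limsup\phi_k$, where $\ell$ is not such a value. Then there is an $\eta\in(0,\ell-\liminf\phi_k)$ such that, for large $k$,

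$$|\phi_k-\ell|\le\eta\quad\Longrightarrow\quad D_k\ge\eta.$$

Otherwise some subsequence would have $\phi_k\to\ell$, $D_k\to0$ and $x_k\to\bar x$. Lemmas 3.1 and 3.2(c) would then give $E_k\to0$, and make $\bar x$ a KKT point with $f(\bar x)=\ell$.

Let $j$ be large. If $\phi_k<\ell-\eta$ somewhere in block $j$, which happens for infinitely many $j$, then $\phi_{k_{j+1}}\le\ell-\eta+B_j\le\ell$. If this does not happen but $\phi_{k_j}\le\ell$, then $|\phi_k-\ell|\le\eta$ throughout the block, and (12) gives $\phi_{k_{j+1}}\le\ell-A_j+B_j\le\ell$. By induction $\phi_{k_j}\le\ell$ for all large $j$. Since $B_j\to0$, this gives $\limsup\phi_k\le\ell$, which is a contradiction.

Thus $\{\phi_k\}$ converges, and $A_j=\phi_{k_j}-\phi_{k_{j+1}}+B_j\to0$.

Finally, let $\bar x$ be a non-KKT cluster point. Choose $\delta,\eta>0$ so that $D_k\ge\eta$ whenever $\|x_k-\bar x\|\le2\delta$. For such $k$, $a_k\ge\rho\eta\alpha_k\ge\|x_{k+1}-x_k\|/C$. Infinitely many blocks $j$ contain an iterate within $\delta$ of $\bar x$. If the later iterates leave the ball of radius $2\delta$ before iteration $k_{j+2}$, then $A_j+A_{j+1}\ge\delta/C$. If they do not, (12) applies to block $j+1$. Both alternatives contradict $A_j\to0$. ∎

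The rate of convergence is considered next. In [1], superlinear convergence is inherited from the single parameter penalty function when the parameters are fixed. Hypotheses of the same kind suffice for unbounded parameters.

**Assumption 3.3**

*(a) $x_k\to x^*$, and $\|x_k+p_k-x^*\|=o(\|x_k-x^*\|)$.*

*(b) The $H_k$ are uniformly positive definite, $t_k=O(\|p_k\|^2)$, and $\zeta_k=0$ for large $k$.*

*(c) There are $\bar\mu>0$, $\gamma>0$ and $s<3$ for which the following hold at every large $k$ with $\alpha_k<1$. First, $\mu_k\ge\bar\mu$ and $\theta(x_k+p_k+t_k)\le C\|p_k\|^3$. Second, if $(\mu_k,\nu_k)$ is replaced by $(\bar\mu,0)$ on both sides of (5), with $p_k$ and $t_k$ unchanged, then $\alpha=1$ passes with a margin of at least $\gamma\|p_k\|^s$.*

**Theorem 3.4** *If a regular run satisfies Assumption 3.3 and $\omega_k=o(k)$, then $\alpha_k=1$ for all large $k$, and convergence is Q-superlinear.*

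**Proof.** The objective of (4) is a convex quadratic and $(0,\theta_k)$ is feasible, so $D_k\ge\frac12p_k^TH_kp_k+\frac12\nu_k\theta_k^2$ for large $k$. Hence $r_k\le C\min\{1,D_k\}$ and $\nu_k\theta_k\le\sqrt{2\nu_kD_k}$. Now (10) gives $1/\alpha_k\le C\omega_k$, and so $k\alpha_k\to\infty$.

By (a) and (b), $\|x_{k+1}-x^*\|\le(1-\frac12\alpha_k)\|x_k-x^*\|$ for large $k$. Therefore $\|x_k-x^*\|$ and $\|p_k\|$ decay faster than every power of $1/k$. If $k$ is large and $\alpha_k<1$, then $p_k\ne0$. By (c), the unit step then satisfies (5) with a margin of at least $\gamma\|p_k\|^s-C\omega_k^2\|p_k\|^3>0$, which is a contradiction. The rate now follows from (a) and (b). ∎

## 4 Counterexamples and Concluding Remarks

The first two examples complete the proof of Theorem 2.2. Throughout, $x=(u,v)$ and $t_k=0$. By rescaling $x$ it may be assumed that $M\ge2$. Examples 1 and 2 use the single constraint

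$$c(x)=K(v+u^2)\le0,$$

where $K$ is large, and have $f=-u$ at all infeasible points. Item 3 of Definition 2.1 holds everywhere. No point at which $\nabla f=(-1,0)$ is a KKT point.

The search directions are prescribed as follows. Suppose that $g^Tp<0$, $c+\nabla c^Tp<0$ and $\|p\|_\infty\le2$. The matrix

$$H=I-\frac{pp^T}{p^Tp}-\frac{gg^T}{g^Tp}\tag{13}$$

is positive definite and satisfies $Hp=-g$. So $(p,0)$ solves (4), and $D=E-\frac12g^Tp$. The linearised constraint is inactive, so the correction of [1] is also zero. The matrices (13) are bounded and uniformly positive definite when $g$ and $p$ are bounded and $g^Tp$ is bounded away from zero.

**Lemma 4.1** *Let $E_k\ge1$, let $\alpha$ be a power of $\frac12$, and suppose that $\alpha\le\tau<1$ and $K\alpha^2\ge2\tau\theta_k$. Suppose also that $|u_k|\le\frac12$. Then the direction*

$$p_k=\big(1,\ -2u_k-\alpha-\tau\theta_k/(K\alpha)\big)$$

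*can be obtained from (13), and it gives $\alpha_k=\alpha$ and $\theta_{k+1}=(1-\tau)\theta_k$.*

**Proof.** Here $g_k^Tp_k=-1$, $\|p_k\|_\infty\le2$, and

$$c(x_k+\beta p_k)=(1-\beta\tau/\alpha)\theta_k+K\beta(\beta-\alpha).$$

The linearised constraint at $\beta=1$ equals $(1-\tau/\alpha)\theta_k-K\alpha<0$, so (13) applies.

For $\beta\ge2\alpha$ the constraint value is at least $(1+\beta)\theta_k$. The penalty term then rises by at least $\beta E_k\ge\beta$ while $f$ falls by $\beta$, so $\beta$ is rejected. For $\beta=\alpha$, $\Phi_k$ falls by at least $\alpha+\tau E_k\ge\alpha D_k$. ∎

Two cases of the lemma are used:

- A *holding step* has $\tau=\alpha$ and $2\theta_k/K\le\alpha<4\theta_k/K$.
- A *halving step* has $\tau=\frac12$ and $\sqrt{\theta_k/K}\le\alpha<2\sqrt{\theta_k/K}$.

**Example 1: necessity of (6).** Suppose that $\sum1/\omega_k<\infty$, and let $f=-u$ everywhere. Define $\theta_1$ by $\pi_1(\theta_1)=4$, and take $K$ so large that

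$$\frac{88}K\sum_k\frac1{\omega_k}+7\sqrt{\theta_1/K}\le\frac12.$$

Start at $(0,\theta_1/K)$. Take a halving step if $E_k\ge16$, and a holding step otherwise.

The hypotheses of Lemma 4.1 follow by induction. At a holding step (3) gives $\omega_k\theta_k<22$, so $\alpha_k<88/(K\omega_k)$. The lengths of the halving steps are bounded by a geometric series whose sum is less than $7\sqrt{\theta_1/K}$. Hence $\sum\alpha_k\le\frac12$ and $0\le u_k\le\frac12$. Initially, and just after each halving step, $E_k\ge4$. Consecutive holding steps multiply $\theta$ by at least $\frac12$ in total, so $E_k\ge1$ always.

Since $\sum\alpha_k<\infty$, the iterates converge, and the limit is not a KKT point. The problem is convex. The extra constraint $u\le3$ gives it a solution without affecting the run.

**Example 2: necessity of (7) and (8).** Given $R>0$ and $\varepsilon\in(0,1]$, call an index $k$ *fast* if

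$$\omega_l\ge(1+\varepsilon)\omega_k,\qquad\text{where }l=k+\lceil R\omega_k\rceil.$$

If (8) fails, infinitely many indices are fast with $R=1$ and some $\varepsilon$. If (7) fails, then $\omega_k\ge bk$ for some $b>0$ and all $k$. In that case every index is fast with $R=2/b$ and $\varepsilon=1$.

Put $G=10/\varepsilon+50/\varepsilon^2$, and define $\bar\theta_k$ by $\pi_k(\bar\theta_k)=G$. Only fast indices $k\ge2$ with $\omega_k\ge1$ and $\bar\theta_k\le1$ are used, which excludes finitely many. By (3), $10/\varepsilon\le\omega_k\bar\theta_k\le2G$. Between iterations $k$ and $l$, one of $\mu$ and $\sqrt\nu$ rises by at least $\frac12\varepsilon\omega_k\ge5/\bar\theta_k$. Therefore

$$\pi_l(\bar\theta_k)\ge G+5.\tag{14}$$

A hill is now placed inside the feasible region. Let $a\le1/(G+5)$ be a power of $\frac12$, and put

$$w=(a,-\tfrac32a^2),\qquad e=-w/\|w\|.$$

The function $v+u^2$ equals $-\frac12a^2$ at $w$ and $a^2$ at $2w$. Choose $\delta\in(0,a/4]$ so that it is negative within distance $3\delta$ of $w$, and at least $\frac12a^2$ within distance $3\delta$ of $2w$. Let $f$ be a $C^\infty$ function with

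$$f(x)=G+2-\tfrac12\|x-w\|^2\ \text{ if }\|x-w\|\le2\delta,\qquad f(x)=-u\ \text{ if }\|x-w\|\ge3\delta.$$

Finally take $K\ge8/a^2$ so large that $S=8(R+1)G/K$ satisfies

$$S+S^2+1/K\le\delta,\qquad(1-S)^2(G+5)\ge G+4.$$

The run repeats four phases, each cycle being timed by a fast index $k$.

*Waiting.* At $x=w+se$ with $0<s\le\delta/2$, take $H=I$. The unconstrained step is $p=se$, and by convexity the linearised constraint is at most $c(x+p)<0$. Here $D=\frac12s^2$ and $f$ falls by $\frac32s^2$, so the unit step is accepted and $s$ doubles. Thus $w+2^{-N}\delta e$ leads to $w+\delta e$ in exactly $N$ iterations.

*Descending.* At iteration $k-1$ let $x=w+\delta e$, and prescribe $p=(0,\bar\theta_k/K)-x$. Then $2\delta^2\le-g^Tp\le1$. The first component of $p$ has modulus at least $a/2$, so the linearised constraint is at most $\bar\theta_k-Ka^2/4<0$. Hence (13) applies, and $D\le\frac12$. The unit step lowers $\Phi_{k-1}$ from at least $G+1$ to at most $G$, and is accepted.

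*Holding.* Take holding steps at iterations $k,\dots,l-1$. Their lengths sum to at most $(R+1)\omega_k\cdot4\bar\theta_k/K\le S$. So $\theta$ stays at or above $(1-S)\bar\theta_k$, and the iterates stay within $\delta$ of the origin. Lemma 4.1 therefore applies throughout. By (2) and (14), $E_l\ge G+4$.

*Returning.* For any integer $N\ge0$, let $x'=w+2^{-N}\delta e$ and prescribe $p=(x'-x_l)/a$. Then $\frac12\le-g_l^Tp\le1$ and $\|p\|_\infty\le1$. By convexity $\theta_l+a\nabla c(x_l)^Tp\le c(x')<0$, which implies $\theta_l+\nabla c(x_l)^Tp<0$. So (13) applies.

The point $x_l+2ap$ lies within $3\delta$ of $2w$, so $c\ge4$ there. By convexity $c(x_l+\beta p)\ge4$ for all $\beta\ge2a$. At these trial points the penalty term rises by at least $G$ and $f$ falls by at most 1, so they are rejected. At $\beta=a$,

$$\phi_l-\Phi_l(x')\ge E_l-G-3\ge a(E_l+1)\ge aD_l,$$

because $E_l\ge G+4$ and $a(G+5)\le1$. Hence $x_{l+1}=x'$.

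Start from $x_1=w+2^{-(k-2)}\delta e$, where $k$ is the first fast index used. On each return choose a fast index $k'\ge l+2$, and take $N=k'-l-2$. The resulting run is regular and has uniformly positive definite matrices. The origin is a non-KKT cluster point, which proves that (8) is necessary.

If (7) fails, take $k'=l+2$ every time. Each cluster point then either lies within $\delta$ of the origin or equals $w+\delta e$. The latter point is strictly feasible and has $\nabla f\ne0$. So no cluster point is a KKT point, and Theorem 2.2 is proved. ∎

The threshold (7) does not depend on specially chosen matrices.

**Example 3: necessity of (7) when $H_k=I$.** Suppose that $\omega_k\ge bk$ for all $k$. Let

$$f=-u-v,\qquad c=Kh,\qquad h=\tfrac12(\|x\|^2-1),\qquad x_1=(0,1).$$

Alter $f$ and $h$ smoothly within distance $\frac14$ of $(1,1)$, so that $h=-4$ and $f=\frac12\|x-x_1\|^2$ on the closed disc $Q$ of radius $\frac18$ about that point. From any point of $Q$ the unit step leads to $x_1$ and is accepted.

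Let $K\ge2/\mu_1$. Near $x_1$ the solution of (4) is

$$\zeta=0,\qquad p=(1,1)-\lambda x,\qquad\lambda=(u+v+h)/\|x\|^2 .$$

Choose a closed disc $U$ of radius $3\delta$ about $x_1$ on which $0<\lambda<2$ and $\|x-x_1\|+\|p-(1,0)\|<\frac18$. If $x_k\in U$ then $x_k+p_k\in Q$ and $D_k\le E_k+1$, and the unit step lowers $\Phi_k$ by at least $E_k-2$. It is therefore accepted whenever $E_k\ge E^*:=3/(1-\rho)$.

If the unit step is rejected, all the remaining trial points lie in the unaltered region. Hence

$$h(x_{k+1})=(1-\alpha_k)h(x_k)+\tfrac12\alpha_k^2\|p_k\|^2\ge(1-\alpha_k)h(x_k)+\tfrac14\alpha_k^2.\tag{15}$$

In particular $h$ stays non-negative along consecutive short steps from $x_1$. Each such step lowers $f$ by at most 1, so (5) gives $\frac14\mu_1K\alpha_k^2\le E^*+1$. Thus $\alpha_k\le\delta$ if $K$ is large.

Let $S$ be the sum of the step lengths since the last visit to $x_1$. While $S\le2\delta$ the iterate $x_k$ lies in $U$, and (15) with the Cauchy–Schwarz inequality gives $h(x_k)\ge S^2/(8k)$. Once $S\ge\delta$, therefore, $\omega_k\theta_k\ge bK\delta^2/8$. For large $K$ this forces $E_k\ge E^*$ by (3), and the unit step is taken. So $S$ never exceeds $2\delta$, and the run remains in $U\cup Q$. This set contains no KKT point, and item 3 of Definition 2.1 holds on it. ∎

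In conclusion, the hypothesis that the parameters change finitely often can be replaced by (8) for regular runs, and by no weaker condition on an unbounded schedule. For instance, $\mu_k=1$ and $\nu_k=k$ make every cluster point of a regular run a KKT point, without any multiplier estimates. On the other hand, doubling $\omega_k$ in a single iteration infinitely often forfeits that guarantee, however rarely it is done.

The sufficiency proofs apply however the parameters are generated. The counterexamples use prescribed schedules, and so do not show that the update rule of [1] fails. Whether (6) and (8) remain necessary when $H_k$ is held constant is not settled here.
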